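\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\bF}{\mathbf F}
\newcommand{\Ind}{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Stochastic neural field equations with Lipschitz coefficients:
Well-posedness from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faugeras and Inglis proved that the stochastic neural field equation on $\R^N$
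is well-posed, both as an equation in a weighted $L^2$ space and as an equation
for a random field. We give a short proof of both theorems under their
hypotheses: a bounded Lipschitz gain, a Lipschitz diffusion coefficient,
trace-class or spatially smoothed noise, and integrability conditions on the
kernel and on the (jointly measurable) initial datum. The proof rests on one
weighted $L^2$ inequality, which comes from integrating the It\^o isometry in
time. Applied to a difference of two processes, it yields a contraction.
Applied between successive level crossings, it bounds the moments of the
running supremum by those of the initial datum. No existence theorem for
stochastic equations is quoted, and neither the Burkholder--Davis--Gundy
inequality, It\^o's formula, the factorization method nor Gronwall's lemma is
needed.
\vspace{5pt}

\noindent\textit{Keywords:} Stochastic neural fields, multiplicative noise,
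well-posedness, moment bounds, level crossings.
\vspace{5pt}

\noindent\textit{AMS subject classifications:} 60H20, 60H05, 92C20.
\end{abstract}

\section{Introduction}

A neural field represents the activity of a piece of cortex by a function of
time and position, whose values at different positions are coupled through an
integral operator. Such models go back to Wilson and Cowan \cite{WC} and Amari
\cite{Amari}. The study of fluctuating fronts \cite{BW} leads to their noisy
counterpart, which formally reads
\begin{equation}\label{NF}
dY(t,x)=\Big[-Y(t,x)+\int_{\R^N}w(x,y)G(Y(t,y))\,dy\Big]dt
+\sigma(Y(t,x))\,dW(t,x).
\end{equation}
Here $w$ is the neural field kernel, $G$ is the gain function, $\sigma$ is the
diffusion coefficient, and $W$ is a Gaussian noise that is white in time.

Faugeras and Inglis \cite{FI} gave \eqref{NF} two precise meanings. Their main
result is that it is well-posed in each, when $G$ is bounded and Lipschitz,
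$\sigma$ is Lipschitz, and $w$ and the initial datum are suitably integrable.
In the first, $Y$ takes values in a weighted $L^2$ space
\cite[Theorem 2.6]{FI}. Existence, uniqueness, continuity and moment bounds are
then imported from a general theorem of Da Prato and Zabczyk \cite{DZ}. The
same general theory underlies the earlier work \cite{KR} on additive noise and
the recent work \cite{OT}. In the second, $Y$ is a random field in the sense of
Walsh \cite{Walsh}. It is constructed by Picard iteration, and further
arguments with Gronwall's lemma and Burkholder's inequality give uniqueness and
higher moments \cite[Theorems 3.9 and 3.10]{FI}.

The aim of this article is to derive all of these statements from a single
second-moment estimate, Lemma \ref{lem:basic}. It says that integration against
$dt$ or $dW$ has norm at most $\lambda^{-1/2}$ on
$L^2(\lambda e^{-\lambda t}dt\otimes\bbP)$ when $\lambda\ge4$. That such an
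estimate produces a fixed point is classical. The exponential weight is due to
Bielecki \cite{Bielecki}, and its use for stochastic differential equations can
be found for example in \cite[Chapter 2]{Touzi}. Our point is that the same
estimate also does the rest of the work. Applied between the times at which
$|Y|$ reaches two consecutive terms of a geometric sequence, it shows that high
levels are reached late. This gives the moment bounds. It also places every
solution in the space where the contraction acts, so that uniqueness needs no
estimate of its own.

The idea of passing from low moments to high moments through level crossings is
also borrowed. It underlies the good-$\lambda$ inequalities \cite{Burkholder}
and the John--Nirenberg inequality for processes \cite{SV,Geiss}. Closest in
spirit is L\^e \cite{Le}, who uses the latter to avoid computing high moments
in several other problems. What we add is the observation that here the
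crossing estimate and the contraction estimate are the same inequality, so that
none of this theory has to be invoked.

Section \ref{sec:H} contains the two lemmas on which everything depends,
followed by the Hilbert space theorem. Section \ref{sec:RF} treats random
fields, and also recovers their H\"older regularity under the additional
assumptions of \cite{FI}. We compare the argument with earlier ones in Section
\ref{sec:comp} and conclude in Section \ref{sec:concl}.

\vspace{0.2cm}
\noindent\textbf{Notation:} We work on a filtered probability space
$(\Omega,\cF,(\cF_t)_{t\ge0},\bbP)$ satisfying the usual conditions, with
predictable $\sigma$-algebra $\cP$. Noises are adapted, and their increments
after time $s$ are independent of $\cF_s$. For processes, ``a.e.'' refers to
$dt\otimes\bbP$. Deterministic functions are Borel, and $|\cdot|$ denotes the
norm of whichever Hilbert space is in play. Throughout, $G:\R\to\R$ satisfies
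\[
|G(u)|\le C_G,\qquad |G(u)-G(v)|\le C_G|u-v|,\qquad u,v\in\R.
\]
Results of \cite{FI} are numbered as in its first arXiv version.

\section{The neural field as an evolution equation in a Hilbert space}
\label{sec:H}

\subsection{Stochastic integration and the basic inequality}\label{sec:int}

Let $U$ and $H$ be separable Hilbert spaces, and let $W$ be a $Q$-Wiener
process on $U$ with $\operatorname{Tr}Q<\infty$. Write $\cL$ for the Hilbert
space of Hilbert--Schmidt operators from $Q^{1/2}U$ to $H$. Given predictable
processes $a$ in $H$ and $b$ in $\cL$ whose paths are almost surely locally
square integrable, put
\[
I(a,b)(t):=\int_0^ta(s)\,ds+\int_0^tb(s)\,dW(s).
\]
We use only the following properties, which come with the construction of the
integral \cite[Chapter 4]{DZ}.
\begin{itemize}
\item[(I1)] $I(a,b)$ is continuous and adapted. It is linear in $(a,b)$ and
depends only on their a.e.\ classes.
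\item[(I2)] If $\tau\le\tau'$ are stopping times, $\xi$ is real and
$\cF_0$-measurable, and $h=\xi\Ind_{(\tau,\tau']}$, then
$I(ha,hb)(t)=\xi\,[I(a,b)(t\wedge\tau')-I(a,b)(t\wedge\tau)]$.
\item[(I3)] $\E|I(0,b)(t)|^2=\E\int_0^t|b(s)|^2ds$ whenever the right-hand side
is finite.
\end{itemize}
For a process $f$ and $\lambda>0$ define
\[
\|f\|_\lambda^2:=\E\int_0^\infty\lambda e^{-\lambda t}|f(t)|^2\,dt .
\]

\begin{lem}[Basic inequality]\label{lem:basic}
For $\lambda\ge4$,
\[
\|I(a,b)\|_\lambda\le\lambda^{-1/2}\big(\|a\|_\lambda+\|b\|_\lambda\big).
\]
\end{lem}

\begin{proof}
We may assume that the right-hand side is finite. By (I3) and Tonelli's
theorem,
\[
\|I(0,b)\|_\lambda^2
=\int_0^\infty\lambda e^{-\lambda t}\int_0^t\E|b(s)|^2\,ds\,dt
=\lambda^{-1}\|b\|_\lambda^2 .
\]
Extend $a$ by $0$ to negative times. Then $I(a,0)=\int_0^\infty a(\cdot-r)\,dr$
and $\|a(\cdot-r)\|_\lambda=e^{-\lambda r/2}\|a\|_\lambda$. Minkowski's
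inequality gives
$\|I(a,0)\|_\lambda\le2\lambda^{-1}\|a\|_\lambda\le\lambda^{-1/2}\|a\|_\lambda$.
\end{proof}

\subsection{Moments from level crossings}

The next lemma makes no integrability assumption on the process $Z$.

\begin{lem}\label{lem:mom}
Let $K,p\ge1$ and $T>0$. Let $Z=Z(0)+I(a,b)$, and suppose that $Z(0)$ and $R>0$
are $\cF_0$-measurable, that $|Z(0)|\le R$, and that
\[
\max(|a|,|b|)\le K(R+|Z|)\quad\text{a.e.\ on }[0,T]\times\Omega .
\]
Then
\[
\E\sup_{t\le T}|Z(t)|^p\le6\,e^{216K^2p^2T}\,\E[R^p].
\]
\end{lem}

\begin{proof}
We may assume that $\E[R^p]<\infty$ and that $a$ and $b$ vanish after time $T$.
Put $\lambda=216K^2p^2$ and $q=1+1/p$. Let $\tau_0=0$ and
$\tau_k=\inf\{t:|Z(t)|\ge q^kR\}$ for $k\ge1$, so that $|Z|\le q^kR$ up to time
$\tau_k$. Set
\[
u_k=R^{p/2}\,\Ind_{(\tau_k,\infty)},\qquad
h_k=\frac{p\,R^{p/2}}{q^kR}\,\Ind_{(\tau_k,\tau_{k+1}]} .
\]
If $\tau_{k+1}<\infty$, then $|Z(\tau_{k+1})-Z(\tau_k)|\ge q^kR/p$. On
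$(\tau_k,\tau_{k+1}]$ we have $R+|Z|\le3q^kR$. By (I2) and the hypothesis,
these two facts give
\[
u_{k+1}\le|I(h_ka,h_kb)|,\qquad \max(|h_ka|,|h_kb|)\le3Kp\,u_k\qquad\text{a.e.}
\]
Lemma \ref{lem:basic} now yields
$\|u_{k+1}\|_\lambda^2\le36K^2p^2\lambda^{-1}\|u_k\|_\lambda^2
=\frac16\|u_k\|_\lambda^2$. Hence
\[
\E[R^pe^{-\lambda\tau_k}]=\|u_k\|_\lambda^2\le6^{-k}\,\E[R^p].
\]
On each path there is a last $k$ with $\tau_k\le T$, and $|Z|\le q^{k+1}R$ on
$[0,T]$ for this $k$. Since $q^p\le3$, it follows that
\[
\E\sup_{t\le T}|Z(t)|^p
\le\sum_{k\ge0}3^{k+1}\,\E[R^pe^{\lambda(T-\tau_k)}]
\le6\,e^{\lambda T}\,\E[R^p].\qedhere
\]
\end{proof}

Both existence theorems use the following special case. Suppose that
\begin{equation}\label{growth}
\max(|a(t)|,|b(t)|)\le K(e^t+|Z(t)|)\quad\text{a.e.\ on }[0,\infty)\times\Omega.
\end{equation}
Taking $R=e^T+|Z(0)|$, we get for all $T>0$ and $p\ge1$
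\begin{equation}\label{moments}
\E\sup_{t\le T}|Z(t)|^p\le6\,e^{216K^2p^2T}\,\E\big[(e^T+|Z(0)|)^p\big].
\end{equation}
In particular $\E|Z(t)|^2\le6e^{866K^2t}\,\E[(1+|Z(0)|)^2]$, and therefore
\begin{equation}\label{finite}
\|Z\|_\lambda^2\le160\,\E\big[(1+|Z(0)|)^2\big]\qquad\text{for }\lambda=900K^2 .
\end{equation}

\subsection{Existence and uniqueness of a Hilbert space valued solution}

Following \cite{FI}, we ask the kernel to satisfy one of two pairs of
conditions. The first pair is
\begin{gather}
w\in L^2(\R^N\times\R^N),\tag{\textbf{C1}}\\
x\mapsto\|w(x,\cdot)\|_{L^1}\ \text{is finite and belongs to }L^2(\R^N),
\tag{\textbf{C2}}
\end{gather}
and in this case we set $\rho_w\equiv1$. The second pair is that, for some
non-negative $\rho_w\in L^1(\R^N)\cap L^\infty(\R^N)$ and constants
$\Lambda_w,C_w>0$,
\begin{gather}
\int_{\R^N}|w(x,y)|\rho_w(x)\,dx\le\Lambda_w\rho_w(y)\quad\text{for all }y,
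\tag{\textbf{C1'}}\\
\|w(x,\cdot)\|_{L^1}\le C_w\quad\text{for all }x.\tag{\textbf{C2'}}
\end{gather}
Take $U=L^2(\R^N)$ and $H=L^2(\R^N,\rho_w)$. Let $Bu=\varphi*u$ with
$\varphi\in L^1(\R^N)$. Let $\sigma$ map $H$ into the bounded operators on $H$,
and assume that it is Lipschitz for the operator norm. With
\[
\bF(h)(x)=\int_{\R^N}w(x,y)G(h(y))\,dy,\qquad\Sigma(h)=\sigma(h)\circ B,
\]
the equation reads
\begin{equation}\label{SEE}
dY(t)=\big(-Y(t)+\bF(Y(t))\big)dt+\Sigma(Y(t))\,dW(t),\qquad Y(0)=Y_0 .
\end{equation}

\begin{defin}
A mild solution of \eqref{SEE} is a predictable $H$-valued process $Y$, with
almost surely locally square integrable paths, such that for each $t\ge0$,
almost surely,
\begin{equation}\label{mild}
Y(t)=e^{-t}Y_0+\int_0^te^{-(t-s)}\bF(Y(s))\,ds
+\int_0^te^{-(t-s)}\Sigma(Y(s))\,dW(s).
\end{equation}
\end{defin}

The following statement contains \cite[Theorem 2.6]{FI}, including both of its
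moment bounds.

\begin{thm}\label{thm:H}
Let $G$, $\sigma$, $\varphi$ and $W$ be as above, and suppose that $w$
satisfies either
\begin{itemize}
\item[(i)] {\rm(\textbf{C1})} and {\rm(\textbf{C2})}; or
\item[(ii)] {\rm(\textbf{C1'})} and {\rm(\textbf{C2'})}.
\end{itemize}
Let $Y_0$ be an $\cF_0$-measurable $H$-valued random variable with
$\E|Y_0|^2<\infty$. Then \eqref{SEE} has a continuous mild solution $Y$, and
every mild solution is a modification of it. There is a constant $K\ge1$,
independent of $Y_0$, such that for all $T>0$ and $p\ge2$
\[
\E\sup_{t\le T}|Y(t)|^p\le6\,e^{216K^2p^2T}\,\E\big[(e^T+|Y_0|)^p\big].
\]
\end{thm}

\begin{proof}
\textit{The coefficients:} We begin, as in \cite{FI}, by checking that $\bF$
and $\Sigma$ are Lipschitz. Since $|\bF(h)(x)|\le C_G\|w(x,\cdot)\|_{L^1}$, we
have $\bF(h)\in H$ in both cases. For $v=g-h$, the Cauchy--Schwarz inequality
bounds $|\bF(g)(x)-\bF(h)(x)|^2$ by
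\[
C_G^2\,\|w(x,\cdot)\|_{L^2}^2\|v\|_{L^2}^2\ \text{ in case (i)},\qquad
C_G^2C_w\int|w(x,y)|\,v(y)^2dy\ \text{ in case (ii)}.
\]
Integrating against $\rho_w(x)dx$ and using (\textbf{C1}) or (\textbf{C1'})
shows that $\bF:H\to H$ is well defined and Lipschitz. By Young's inequality
$B:U\to H$ is bounded, and every bounded $A:U\to H$ has $\cL$-norm at most
$(\operatorname{Tr}Q)^{1/2}\|A\|$. So $\Sigma:H\to\cL$ is Lipschitz too. Let
$K\ge1$ dominate both Lipschitz constants, $|\bF(0)|$ and $|\Sigma(0)|$, and
put $\lambda=900K^2$.

In terms of $Z(t)=e^tY(t)$, equation \eqref{mild} says that $Z$ is a
modification of
\[
\Phi Z:=Y_0+I(a_Z,b_Z),
\]
where $a_Z(t)=e^t\bF(e^{-t}Z(t))$ and $b_Z(t)=e^t\Sigma(e^{-t}Z(t))$. Both
integrands are $K$-Lipschitz in $Z(t)$ and have norm at most $K(e^t+|Z(t)|)$.

\vspace{0.2cm}
\noindent\textit{Existence:} Let
$\cE=L^2(\cP,\lambda e^{-\lambda t}dt\otimes\bbP;H)$, whose norm is
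$\|\cdot\|_\lambda$. By Lemma \ref{lem:basic}, $\Phi$ maps $\cE$ into itself
with Lipschitz constant at most $2K\lambda^{-1/2}=1/15$. It therefore has a
unique fixed point $Z$. The process $\Phi Z$ is continuous and equals $Z$ a.e.,
so $\Phi(\Phi Z)=\Phi Z$ by (I1). Thus $e^{-t}\Phi Z(t)$ is a continuous mild
solution.

\vspace{0.2cm}
\noindent\textit{Moments and uniqueness:} Let $e^{-t}Z'(t)$ be any mild
solution. Then $Z'=\Phi Z'$ a.e.\ by Fubini's theorem, so $\Phi Z'$ satisfies
\eqref{growth}. By \eqref{finite}, $Z'$ belongs to $\cE$, and hence it is the
fixed point. Consequently $Z'(t)=\Phi Z'(t)=\Phi Z(t)$ almost surely for each
$t$. The moment bound follows from \eqref{moments}.
\end{proof}

\vspace{0.2cm}
\noindent\textbf{Example: Kernels with bounded row and column integrals.}
In \cite{FI}, condition (\textbf{C1'}) is checked for a class of compact
kernels by the Krein--Rutman theorem, and for a class of convolution kernels by
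Fourier analysis. In both classes the integrals $\int|w(x,y)|dy$ and
$\int|w(x,y)|dx$ are bounded by a constant $C_w$, and this alone is enough.
Indeed, the operator $Jh(y)=\int|w(x,y)|h(x)dx$ then has norm at most $C_w$
for both the $L^1$ norm and the supremum norm. With $z(x)=e^{-|x|^2}$, the
function
\[
\rho_w=\sum_{n\ge0}(2C_w)^{-n}J^nz
\]
is positive, bounded and integrable, and
$J\rho_w=2C_w(\rho_w-z)\le2C_w\rho_w$. Weights of this form are a familiar
device for interacting particle systems \cite{LS}.

\section{The neural field as a random field}\label{sec:RF}

\subsection{Integration against smoothed white noise}

Now let $W$ be a white noise on $[0,\infty)\times\R^N$, and fix
$\varphi\in L^2(\R^N)$. We take $H=\R$ and $\cL=L^2(\R^N)$, and read
$\int_0^tb\,dW$ as the Walsh integral $\int_0^t\int b(s)(y)\,W(ds\,dy)$. This
integral also satisfies (I1)--(I3); see \cite[Chapter 2]{Walsh} and \cite{DQ}.
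Lemmas \ref{lem:basic} and \ref{lem:mom} used nothing else, so they remain
valid. The same is true for $H=\R^2$, with integrals taken componentwise.

By a \emph{predictable field} we mean a real $\cP\otimes\cB(\R^N)$-measurable
function $Z$, and we write $Z^x$ for the process $Z(\cdot,x)$. The initial
datum is an $\cF\otimes\cB(\R^N)$-measurable function $Y_0$ such that
\begin{equation}\label{init}
Y_0(x)\text{ is $\cF_0$-measurable for each }x,\qquad
\sup_x\E|Y_0(x)|^2<\infty .
\end{equation}
A stochastic integral depending on $x$ is defined up to a null set that depends
on $x$, so we need to choose a jointly measurable version. This is a standard
matter \cite{SY}, and we include the usual argument for completeness.

\begin{lem}\label{lem:version}
Let $a$ and $g$ be predictable fields with
$\|a^x\|_\lambda+\|g^x\|_\lambda<\infty$ for every $x$. Put
$b^x(t)=g(t,x)\varphi(x-\cdot)$ and $M^x=Y_0(x)+I(a^x,b^x)$. Then there is a
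predictable field that equals $M^x(t)$ almost surely for each $(t,x)$.
\end{lem}

\begin{proof}
Consider the pseudometric
\[
d(x,x')=\|Y_0(x)-Y_0(x')\|_{L^2(\Omega)}+\|a^x-a^{x'}\|_\lambda
+\|b^x-b^{x'}\|_\lambda .
\]
It is Borel in $x$ by Tonelli's theorem. It is also separable: a jointly
measurable function is measurable with respect to countably many rectangles, so
its sections lie in the $L^2$ space of one countably generated
$\sigma$-algebra. Choose a $d$-dense sequence, and let $\pi_n(x)$ be its first
term within distance $2^{-n}$ of $x$. The map $\pi_n$ is Borel and takes
countably many values, so $M^{\pi_n(x)}(t)$ is a predictable field. By (I3) and
Cauchy--Schwarz, $\E|M^{\pi_n(x)}(t)-M^x(t)|^2\le C_{\lambda,t}4^{-n}$. Hence
$M^{\pi_n(x)}(t)\to M^x(t)$ almost surely for each $(t,x)$. Take the limit
where it exists, and $0$ elsewhere.
\end{proof}

\subsection{Existence and uniqueness of a random field solution}

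Let $\sigma:\R\to\R$ be $C_\sigma$-Lipschitz with $|\sigma(0)|\le C_\sigma$.

\begin{defin}
A random field solution is a predictable field $Y$ such that each $Y^x$ has
almost surely locally square integrable paths and, for each $(t,x)$, almost
surely,
\begin{align}\label{field}
Y(t,x)=e^{-t}Y_0(x)&+\int_0^te^{-(t-s)}\int_{\R^N}w(x,y)G(Y(s,y))\,dy\,ds
\nonumber\\
&+\int_0^t\int_{\R^N}e^{-(t-s)}\sigma(Y(s,x))\varphi(x-y)\,W(ds\,dy).
\end{align}
\end{defin}

The next theorem gives \cite[Theorem 3.9]{FI}, together with the moment bound
and the time continuity in \cite[Theorem 3.10]{FI}. Uniqueness holds here
without the a priori bound on second moments that is imposed there.

\begin{thm}\label{thm:RF}
Let $G$, $\sigma$ and $\varphi$ be as above. Suppose that $w$ satisfies
{\rm(\textbf{C2'})}, and that $Y_0$ is jointly measurable and satisfies
\eqref{init}. Then there is a random field solution $Y$, unique up to
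modification. Each $Y^x$ has a continuous modification, which satisfies
\[
\E\sup_{t\le T}|Y(t,x)|^p\le6\,e^{216K^2p^2T}\,\E\big[(e^T+|Y_0(x)|)^p\big]
\]
for all $T>0$ and $p\ge2$, where $K=\max(1,C_GC_w,C_\sigma\|\varphi\|_{L^2})$.
In particular, $\sup_{t\le T,\,x}\E|Y(t,x)|^p$ is finite whenever
$\sup_x\E|Y_0(x)|^p$ is, and always for $p=2$.
\end{thm}

\begin{proof}
We repeat the proof of Theorem \ref{thm:H} with a supremum over $x$.

\vspace{0.2cm}
\noindent\textit{The coefficients:} For a predictable field $Z$ put
\[
a_Z^x(t)=e^t\!\int w(x,y)G(e^{-t}Z(t,y))\,dy,\qquad
b_Z^x(t)=e^t\sigma(e^{-t}Z(t,x))\,\varphi(x-\cdot).
\]
The field $a_Z$ is predictable by Fubini's theorem. For $Z=e^tY$, equation
\eqref{field} says that each $Z^x$ is a modification of
$(\Phi Z)^x:=Y_0(x)+I(a_Z^x,b_Z^x)$. Since $G$ is bounded,
\begin{equation}\label{site}
|a_Z^x(t)|\le Ke^t,\qquad|b_Z^x(t)|\le K(e^t+|Z^x(t)|).
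\end{equation}
Let $\lambda=900K^2$ and $\|Z\|_*=\sup_x\|Z^x\|_\lambda$. Clearly
$\|b_Z^x-b_{Z'}^x\|_\lambda\le K\|Z-Z'\|_*$, and Minkowski's inequality gives
\[
\|a_Z^x-a_{Z'}^x\|_\lambda\le C_G\int|w(x,y)|\,\|(Z-Z')^y\|_\lambda\,dy
\le K\|Z-Z'\|_* .
\]
In particular, by (I1),
\begin{equation}\label{same}
\|Z-Z'\|_*=0\quad\Longrightarrow\quad
\Phi Z(t,x)=\Phi Z'(t,x)\ \text{ a.s., for each }(t,x).
\end{equation}

\noindent\textit{Existence:} Let $\cX$ be the space of predictable fields with
$\|Z\|_*<\infty$, modulo those of norm zero. This space is complete. Indeed, if
$\sum_n\|Z_n\|_*<\infty$, then $\sum_nZ_n^x$ converges absolutely a.e.\ for
every $x$. The pointwise sum, set to $0$ where the series diverges, is a
predictable field at distance at most $\sum_{n>m}\|Z_n\|_*$ from the $m$th
partial sum.

By Lemmas \ref{lem:version} and \ref{lem:basic}, $\Phi$ maps $\cX$ into itself
with Lipschitz constant at most $1/15$. Let $Z$ be its fixed point. By
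\eqref{same}, $\Phi(\Phi Z)$ is a modification of $\Phi Z$, so $e^{-t}\Phi Z$
is a solution.

\vspace{0.2cm}
\noindent\textit{Moments and uniqueness:} Let $e^{-t}Z'$ be any solution. For
each $x$, the continuous modification $Y_0(x)+I(a_{Z'}^x,b_{Z'}^x)$ of $(Z')^x$
satisfies \eqref{growth}, because of \eqref{site}. So \eqref{moments} gives the
moment bound, and \eqref{finite} shows that $Z'\in\cX$. Hence $\|Z'-Z\|_*=0$,
and by \eqref{same} the field $Z'$ is a modification of $\Phi Z$.
\end{proof}

\begin{rem}
In \cite{FI} the measurability of $Y_0$ is phrased separately in $x$ and in
$\omega$. We have read it as joint measurability, and up to modification this
reading is forced: if $Y$ is a predictable solution, then $Y(0,\cdot)$ is a
jointly measurable modification of $Y_0$.
\end{rem}

\subsection{Regularity of the solution}

The proof of well-posedness is now complete. We add that Lemma \ref{lem:mom}
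also supplies the increment bounds behind the H\"older statements of
\cite[Theorems 3.10 and 3.12]{FI}.

\begin{thm}[Regularity]\label{thm:reg}
In the setting of Theorem \ref{thm:RF}, suppose that
$\sup_x\E|Y_0(x)|^p<\infty$ for all $p\ge2$. Then each $Y^x$ has a modification
that is locally H\"older continuous of every order less than $1/2$.

Suppose in addition that, for some $\alpha\in(0,1]$, all $x,x'\in\R^N$ and all
$p\ge2$,
\begin{gather*}
\|w(x,\cdot)-w(x',\cdot)\|_{L^1}
+\|\varphi(x-\cdot)-\varphi(x'-\cdot)\|_{L^2}\le L|x-x'|^\alpha,\\
\E|Y_0(x)-Y_0(x')|^p\le L_p|x-x'|^{\alpha p}.
\end{gather*}
Then $Y$ has a modification that is locally $(\eta_1,\eta_2)$-H\"older
continuous in $(t,x)$ for all $\eta_1\in(0,1/2)$ and $\eta_2\in(0,\alpha)$.
\end{thm}

\begin{proof}
Let $Z^x$ be the continuous modification of $e^tY^x$, and fix $T$ and $p$. We
apply Lemma \ref{lem:mom} in $\R^2$ to the pair formed by $Z^x$ and a rescaled
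increment.

\vspace{0.2cm}
\noindent\textit{Time:} Let $s<t\le T$ with $\delta=(t-s)^{1/2}\le1$, and put
\[
V(r)=\big(Z^x(s+r),\ \delta^{-1}[Z^x(s+r)-Z^x(s)]\big).
\]
By \eqref{site}, the lemma applies in the filtration $(\cF_{s+r})_{r\ge0}$ with
constant $2K/\delta$, horizon $\delta^2$ and $R=e^T+|Z^x(s)|$. The factor
$\delta$ cancels in the exponent, and $\E[R^p]$ is bounded by \eqref{moments}.
Thus $\E|Z^x(t)-Z^x(s)|^p\le C(t-s)^{p/2}$, with $C$ independent of $x$, $s$
and $t$.

\vspace{0.2cm}
\noindent\textit{Space:} Let $\delta=|x-x'|^\alpha>0$ and
$V=(Z^x,\delta^{-1}[Z^{x'}-Z^x])$. Almost everywhere on $[0,T]\times\Omega$,
\[
|a_Z^{x'}-a_Z^x|\le C_GLe^T\delta,\qquad
|b_Z^{x'}-b_Z^x|\le K|Z^{x'}-Z^x|+C_\sigma L(e^T+|Z^x|)\,\delta .
\]
The lemma applies with constant $2K+(C_G+C_\sigma)L$ and $R=e^T+|V(0)|$, and
$\E[R^p]$ is bounded uniformly in $x$ and $x'$. Thus
$\E\sup_{t\le T}|Z^{x'}(t)-Z^x(t)|^p\le C|x-x'|^{\alpha p}$.

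\vspace{0.2cm}
Both claims now follow from Kolmogorov's criterion
\cite[Theorem 1.4.1]{Kunita} in the following form. If
$\E|X(z)-X(z')|^p\le C_p\sum_i|z_i-z_i'|^{\gamma_ip}$ on a box for every
$p\ge2$, where $\gamma_i\in(0,1]$, then $X$ has a modification that is jointly
H\"older continuous, with any exponent less than $\gamma_i$ in the $i$th
variable.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:comp}

The proof of \cite[Theorem 2.6]{FI} consists of the Lipschitz estimates with
which our proof of Theorem \ref{thm:H} opens, followed by an appeal to
\cite[Theorem 7.4]{DZ}. That theorem is designed for an arbitrary strongly
continuous semigroup. Its proof involves $L^p$ inequalities for Hilbert space
valued stochastic integrals, a fixed point on short time intervals, a separate
uniqueness argument, and the factorization method for continuity. Here its
place is taken by Lemmas \ref{lem:basic} and \ref{lem:mom} and the last two
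paragraphs of the proof of Theorem \ref{thm:H}.

A more demanding comparison is with the shortest route that we know how to
assemble from textbooks. Since the semigroup is scalar, one can treat
\eqref{SEE} as an ordinary stochastic differential equation in $H$ and use a
weighted norm, as \cite{Touzi} does in finite dimensions. This step is the same
as ours. However, it yields neither moments of order $p>2$ nor uniqueness among
solutions that are only pathwise square integrable. The former are normally
obtained from a Burkholder--Davis--Gundy inequality in Hilbert space, or from
It\^o's formula for $|\cdot|^p$ and a maximal inequality, followed by
localization and the lemmas of Gronwall and Fatou. The latter also needs a
localization argument. Lemma \ref{lem:mom} replaces all of this, including the
proofs of the quoted tools, by a second use of the contraction estimate and a
geometric series.

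For random fields, \cite{FI} carries out separate estimates for uniqueness, for
the convergence of the Picard iterates, for higher moments and for increments.
Here the first two are one contraction, and the others are instances of Lemma
\ref{lem:mom}. The ratio $1+1/p$ used in that lemma is a customary choice in
good-$\lambda$ arguments; see for example \cite[Proposition 5.9]{Butkovsky}. It
gives an exponent of the correct order $K^2p^2T$ for large $p$, since the
geometric Brownian motion $dZ=KZ\,d\beta$, $Z(0)=1$, has
$\E[Z(T)^p]=e^{K^2p(p-1)T/2}$.

\section{Conclusion}\label{sec:concl}

Under the hypotheses of Faugeras and Inglis, both forms of the stochastic
neural field equation can be solved, with uniqueness and maximal moment bounds,
from the defining properties of the stochastic integral and Banach's fixed
point theorem. Two features of the model make this possible. The linear part is
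a scalar, so multiplication by $e^t$ turns the stochastic convolution into an
integral that can be stopped. The gain is bounded, so the random field obeys a
growth bound at each site that does not involve the other sites. We make no
claim for equations with a general semigroup, and we have not revisited the
separate question, treated in \cite[Section 4]{FI}, of how the two notions of
solution are related.

\end{document}
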